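# The Embedding Size of Neural Polar Decoders for Channels With Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural successive cancellation (NSC) decoder of Aharoni, Huleihel, Pfister and Permuter decodes polar codes on channels with memory by passing learned embeddings in place of trellis matrices. We ask how many bits an embedding must carry for the decoder to come within $\varepsilon$ of the symmetric information rate. For channels with $s$ states, a fixed output alphabet and polynomial mixing time, the worst-case answer is
$$\Theta\Big(\min\Big\{\frac{\log s}{\varepsilon},\ s^2\log\frac1\varepsilon\Big\}\Big),$$
except in the window $\varepsilon=s^{-2+o(1)}$, where we determine it to within a factor $O(\log s)$. Thus, at a constant gap the embedding can be exponentially smaller than the trellis message. Below the window, the trellis message cannot be shortened by more than a constant factor. The upper bound uses one check-node rule and one bit-node rule for all block lengths. The lower bound holds for arbitrary rules, so it applies to networks of every width, however they are trained.

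## I. Introduction

The successive cancellation (SC) decoder of a polar code [1] repeatedly merges the summaries of two adjacent blocks of channel uses. On a memoryless channel, the summary is one log-likelihood ratio (LLR).

Polarization persists on finite state channels (FSCs) [2], [3], but the summary grows. With $s$ states, the successive cancellation trellis (SCT) decoder [4] passes two $s\times s$ matrices, indexed by the states at the two ends of the block.

Aharoni, Huleihel, Pfister and Permuter [5] proposed to learn the summary. Their NSC decoder passes an embedding in $\mathbb R^d$ and merges embeddings with neural networks that have $k$ hidden units. It takes $O(kdN\log N)$ operations at block length $N$, an expression in which $s$ does not appear. Their structure lemma permits every $d$, by means of a bijection between $\mathbb R^{s^2}$ and $\mathbb R^d$.

Such a bijection uses unlimited precision, so it does not tell us whether the trellis message can be compressed. This leaves a basic question about the architecture: *how much information must an embedding hold, as a function of the number of states and of the rate one is willing to lose?*

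### A. Contribution

Theorem 1 constructs, for every indecomposable FSC with finitely many outputs, a decoder with finitely many embedding values whose rate loss is at most $\varepsilon$. Theorem 2 constructs channels on which every decoder with substantially fewer values loses more. Together they give the formula in the abstract. For example, if $\varepsilon=s^{-\gamma}$ with fixed $\gamma>0$, $\gamma\ne2$, then the worst-case embedding size is $\Theta(s^{\min\{\gamma,2\}}\log s)$ bits.

The lower bound also applies to the cross-entropy objective of the NSC, at every block length $N\ge4\varepsilon^{-1}\log s$. It therefore limits the accuracy of the NSC as an estimator of mutual information [6]. In particular, the dimension and the precision cannot both stay fixed as the channel memory grows, if the gap is to remain small on all channels.

### B. Related work

For memoryless symmetric channels, Hassani and Urbanke [7] state that $O(\log(1/\varepsilon))$ bits per message suffice, and they analyze a decoder with three message values. We use that decoder as our last stage. Bounding the rate by the information that survives at one decoding depth is an idea found in [7] and in the min-sum analysis of [8]. For FSCs, we know of no earlier lower bound on the message size of general SC-type decoders in terms of the number of states.

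Sharan, Kakade, Liang and Valiant [9] show that a window of $O(\varepsilon^{-1}\log s)$ symbols suffices to predict a hidden Markov process, and that shorter windows do not. Our first stage rests on the same entropy argument. Our lower bound has to cover arbitrary summaries as well as windows.

Guruswami, Nakkiran and Sudan [10] obtain nearly independent blocks by giving up a small part of each block, for a modified polar transform. We carry out this idea inside the decoder and leave the transform unchanged. Lemma 2 is a known type of estimate, proved by the potential method of [11].

The lower bound uses the standard information argument for the index problem (see [12]) and the leftover hash lemma [13]. The use of two cycles of consecutive lengths to produce a quadratic effect goes back to Wielandt's extremal primitive matrices [14].

### C. Organization

Section II sets up the model. Sections III and IV state the upper and lower bounds, and Section V proves them. Section VI lists what remains open.

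## II. Notations and Preliminaries

Logarithms are binary. Entropy, mutual information and the binary entropy function are written $\mathsf H$, $\mathsf I$ and $h$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute.

### A. Finite State Channels

An FSC is a kernel $W(y,a'|x,a)$ with input $x\in\{0,1\}$, output $y$ in a set $\mathcal Y$ of size $q\ge2$, and states $a,a'$ in a set of size $s\ge2$.

Its *mixing time* $\tau$ is the least $t\ge1$ such that, for every input word $x^t$, the laws of $S_t$ from any two initial states are within total variation $1/2$. It is finite exactly when $W$ is indecomposable. Contraction coefficients are submultiplicative, so after $t$ steps the distance is at most $2^{-\lfloor t/\tau\rfloor}$.

The inputs are i.i.d. uniform and the state process is stationary. The symmetric information rate is
$$\mathsf I(W)=1-\lim_{N\to\infty}\tfrac1N\mathsf H(X^N|Y^N).$$

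### B. Polar Codes and Their Decoders

Cut time into blocks of length $2^l$. Let $V^l_{j,i}$ be coordinate $i$ of the polar transform of the inputs in block $j$. That is, $V^0_{j,1}=X_j$ and
$$V^{l+1}_{j,2i-1}=V^l_{2j-1,i}\oplus V^l_{2j,i},\qquad V^{l+1}_{j,2i}=V^l_{2j,i}.\tag{1}$$
We call $(l,i)$ a *node* of depth $l$. For $N=2^n$, put $U_i=V^n_{1,i}$.

**Definition 1 (Decoder).** A decoder consists of a set $\mathcal E$ and maps $E:\mathcal Y\to\mathcal E$, $F:\mathcal E^2\to\mathcal E$, $G:\mathcal E^2\times\{0,1\}\to\mathcal E$ and $H:\mathcal E\to[0,1]$. Its embeddings are $e^0_{j,1}=E(Y_j)$ and
$$e^{l+1}_{j,2i-1}=F(e^l_{2j-1,i},e^l_{2j,i}),\qquad e^{l+1}_{j,2i}=G(e^l_{2j-1,i},e^l_{2j,i},V^{l+1}_{j,2i-1}).\tag{2}$$
It estimates $U_i$ by rounding $H(e^n_{1,i})$. Its *embedding size* is $\log|\mathcal E|$.

The NSC is the case in which $\mathcal E\subset\mathbb R^d$ and the four maps are neural networks.

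The embedding $e^l_{j,i}$ is a function of the outputs in block $j$ and of $V^l_{j,1},\dots,V^l_{j,i-1}$. We say that a decoder *uses at most $B$ bits at depth $l$* if, for every $i$, this function takes at most $2^B$ values.

Equation (2) uses the true earlier bits. As usual, a block error occurs exactly when one of the resulting estimates of an information bit is wrong.

### C. Rate and Excess Entropy

Frozen bits are uniformly random and known to the receiver, as in the ensemble of [1]. The *rate* of a decoder is the supremum of $\liminf|\mathcal A_N|/N$ over sequences of information sets $\mathcal A_N$ whose block error probability tends to zero. Its *excess entropy* is
$$\Delta_N=\frac1N\sum_{i=1}^N\Big[\mathsf H(U_i|e^n_{1,i})-\mathsf H(U_i|U^{i-1},Y^N)\Big].$$
The average cross-entropy of any soft decision exceeds the optimal value by at least $\Delta_N$.

Suppose that $\mathcal A_N$ has block error probability $P_e\le1/2$. Fano's inequality gives $\mathsf H(U_i|e^n_{1,i})\le h(P_e)$ for $i\in\mathcal A_N$, and hence
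$$|\mathcal A_N|/N\le1-\tfrac1N\mathsf H(X^N|Y^N)-\Delta_N+h(P_e).\tag{3}$$

## III. Decoders with Short Embeddings

This section gives the upper bound.

**Theorem 1 (Achievable Embedding Size).** For every indecomposable FSC and every $\varepsilon\in(0,1/2]$, there is a decoder with rate at least $\mathsf I(W)-\varepsilon$ and
$$\log|\mathcal E|\le C\Big(\min\Big\{\frac{\log q\,\log s}{\varepsilon},\ s^2\log\frac{\log(qs)}{\varepsilon}\Big\}+\log\tau\Big).$$

The decoder has four stages.

1. Up to block length about $\varepsilon^{-1}\log s$, it stores either the raw data or rounded trellis matrices.
2. It then passes two scalar LLRs, one of which ignores the outputs at the start of its block.
3. It treats the resulting nearly independent blocks as uses of a memoryless channel.
4. It finishes with ternary messages.

The proof is in Section V-A.

*Remark 1.* A ReLU network with one hidden layer can interpolate any function on a finite set. Theorem 1 therefore gives a single NSC whose error probability tends to zero as $N\to\infty$, at rates up to $\mathsf I(W)-\varepsilon$. In the consistency theorem of [5], the networks may depend on $N$. We do not claim that our networks have few hidden units.

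## IV. Channels That Require Long Embeddings

This section defines a family of channels, states the lower bound that they give, and draws the consequences.

### A. The Two-Cycle Channel

**Definition 2 (Two-Cycle Channel).** Let $L=2^m$, let $r,w\ge1$ be integers, and put $D=r(r+1)$ and $\theta=2^{-1/L}$. Assume that
$$4w\le L,\qquad4(r+1)\le L,\qquad D\le4L.\tag{4}$$
The channel $W_{L,r,w}$ draws i.i.d. uniform *side bits* $T_t$. Independently, it divides time into i.i.d. *frames*. A frame has five phases.

1. It waits $r\Gamma$ steps.
2. It *reads* the next $w$ side bits as an element $\omega\in\mathbb F_{2^w}$.
3. It waits $(r+1)\Gamma'$ steps.
4. It takes the next $w$ side bits as a *key* $\kappa\in\mathbb F_{2^w}$.
5. It *writes* for $w$ steps, during which the noise bits $Z_t$ spell out $\kappa\omega$.

Bit strings are identified with field elements through a fixed basis. The variables $\Gamma,\Gamma'\ge1$ are independent and geometric, with
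$$\Pr[\Gamma=\gamma,\Gamma'=\gamma']=(\theta^{-r}-1)(\theta^{-r-1}-1)\,\theta^{\,r\gamma+(r+1)\gamma'}.\tag{5}$$
Let the *mark* $J_t$ be the indicator of the writing phase, and let $Z_t=0$ outside that phase. The output is
$$Y_t=(X_t\oplus Z_t,\ T_t,\ J_t)\in\{0,1\}^3.$$

The reading time is hidden. The start of the frame reveals it modulo $r$, and the end of the frame reveals it modulo $r+1$. A block in the middle of a frame sees neither end. Its embedding must therefore serve all $D\approx r^2$ residues, although for fixed $w$ the channel has only $O(r)$ states.

### B. The Lower Bound

Let
$$\Lambda(s,\varepsilon)=\min\{s^2,1/\varepsilon\}\cdot\big(1+|\log(\varepsilon s^2)|\big).$$

**Theorem 2 (Necessary Embedding Size).** There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $s\ge16$ and $0<\varepsilon\le\varepsilon_0$, there are an FSC $W$ with at most $s$ states, eight outputs and $\tau\le(s/\varepsilon)^6$, and a depth $m$ with $2^m\le\varepsilon^{-1}\log s$, such that every decoder using at most $c\Lambda(s,\varepsilon)$ bits at depth $m$ satisfies
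$$\Delta_N\ge2\varepsilon\qquad\text{for all }N=2^n\ge2^{m+2}.$$
In particular, its rate is at most $\mathsf I(W)-2\varepsilon$.

The proof, in Section V-B, uses two settings of the channel. With large $w$, a short embedding loses a constant amount of information at each of $\Omega(w)$ nodes. With $w=1$ and long frames, the embedding must hold $D$ separate counts to high precision.

### C. Consequences

Consider the FSCs with at most $s$ states, eight outputs and $\tau\le(s/\varepsilon)^6$. Let $B^*(s,\varepsilon)$ be the least $B$ such that each of them has a decoder with embedding size at most $B$ and rate at least $\mathsf I(W)-\varepsilon$.

**Corollary 1 (Optimal Embedding Size).** For $s\ge16$ and $\varepsilon\le\varepsilon_0$,
$$c\,\Lambda(s,\varepsilon)\le B^*(s,\varepsilon)\le C\min\Big\{\frac{\log s}\varepsilon,\ s^2\log\frac1\varepsilon\Big\}.$$
The ratio of the two bounds is always $O(\log s)$. For $\alpha\in(0,1]$, it is $O(1/\alpha)$ whenever $\varepsilon\notin(s^{-2-\alpha},s^{-2+\alpha})$.

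*Proof.* The lower bound is Theorem 2. In Theorem 1, the term $\log\tau\le6\log(s/\varepsilon)$ is absorbed by either term of the minimum. The term $s^2\log\log(8s)$ is absorbed if $\varepsilon<1/s$. If $\varepsilon\ge1/s$, then $\varepsilon^{-1}\log s\le s^2$ and the first term is the minimum.

Next, $1+|\log(\varepsilon s^2)|$ is at least $1$ and at least $\log(1/\varepsilon)/(1+2\log s)$, which gives the ratio $O(\log s)$. It is at least $\alpha\log s$ if $\varepsilon\ge s^{-2+\alpha}$, and at least $\frac\alpha3\log\frac1\varepsilon$ if $\varepsilon\le s^{-2-\alpha}$. ∎

**Corollary 2 (Dimension of the NSC).** On the channel of Theorem 2, suppose that an NSC of dimension $d$ has $\Delta_N\le\varepsilon$ for a single $N\ge4\varepsilon^{-1}\log s$. Let $b\ge1$ be an integer.

(a) If each embedding coordinate is stored in $b$ bits, then $db\ge c\Lambda(s,\varepsilon)$.

(b) Suppose instead that arithmetic is exact and that $F,G$ are ReLU networks with one hidden layer of $k$ units. Let their parameters and the coordinates of each $E(y)$ be multiples of $2^{-b}$ of magnitude at most $2^b$. If $\varepsilon\le s^{-3}$, then $d\,(b+\log(kd))=\Omega(s^2)$.

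*Proof.* Part (a) is immediate. In (b), each depth multiplies the common denominator by $2^{2b}$ and the bound on magnitudes by $O(kd\,2^{2b})$. The decoder therefore uses $O(dm(b+\log(kd)))$ bits at depth $m$. For $\varepsilon\le s^{-3}$ we have $m=O(\log(1/\varepsilon))$ and $\Lambda\ge\frac13s^2\log(1/\varepsilon)$. ∎

## V. Proofs

### A. Proof of Theorem 1

It suffices to reach rate $\mathsf I(W)-O(\varepsilon)$ and then rescale $\varepsilon$.

An LLR $\lambda$ stands for $\log(\Pr[0]/\Pr[1])$. Its loss on a bit $v$ is $\ell(\lambda,v)=\log(1+2^{-(-1)^v\lambda})$. The memoryless SC rules are
$$f_-(\lambda',\lambda'')=\log\frac{1+2^{\lambda'+\lambda''}}{2^{\lambda'}+2^{\lambda''}},\qquad f_+(\lambda',\lambda'',u)=\lambda''+(-1)^u\lambda'.$$
The functions $\ell,f_-,f_+$ are 1-Lipschitz in each LLR, and $|f_\pm|\le|\lambda'|+|\lambda''|$. For $u=v'\oplus v''$, the chain rule for a product distribution gives
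$$\ell(f_-(\lambda',\lambda''),u)+\ell(f_+(\lambda',\lambda'',u),v'')=\ell(\lambda',v')+\ell(\lambda'',v'').\tag{6}$$
This is a pointwise identity, so it holds whatever the true dependence between blocks.

We use three lemmas.

**Lemma 1 (Block Model).** Let $L=2^m$ be the least power of two with $L\ge\varepsilon^{-1}\log s$. There are node-dependent rules for the depths up to $m$ whose embeddings have
$$O\big(\min\{L\log q,\ s^2\log(\varepsilon^{-1}\log(qs))\}\big)$$
bits, and which produce at each node $(m,i)$ an LLR $\lambda_i$ with $|\lambda_i|=O(L\log(qs/\varepsilon))$ and
$$\frac1L\sum_i\mathbb E\,\ell(\lambda_i,V^m_{1,i})\le1-\mathsf I(W)+6\varepsilon.$$

**Lemma 2 (Memoryless Polarization).** There is an absolute constant $C_0\ge1$ such that, for every binary-input discrete memoryless channel $P$ and every $n\ge C_0\log(1/\varepsilon)$, at least a fraction $\mathsf I(P)-\varepsilon$ of the $2^n$ bit channels have Bhattacharyya parameter at most $\varepsilon^3$.

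The *ternary rules* [7] act on $\{0,1,?\}$. The check node returns $e'\oplus e''$, or $?$ if either argument is $?$. The bit node has two estimates, $e'\oplus u$ and $e''$. It returns $?$ if both are $?$ or if they are opposite bits. Otherwise it returns the bit that they indicate.

**Lemma 3 (Ternary Decoding).** Suppose that the embedding at some node is a bit which is wrong with probability at most $4\varepsilon^3$, from every initial state. Apply the ternary rules below this node. As $k\to\infty$, at least a fraction $1-2^9\varepsilon-o(1)$ of its descendants $k$ levels below are correct with probability at least $1-2^{-2k}$.

We now assemble the decoder. Choose the following parameters.

- $n_2=\lceil C_0\log(1/\varepsilon)\rceil$ and $\delta=\varepsilon^32^{-n_2}$.
- $g$ is the least power of two with $g\ge\max\{L,\tau\lceil\log(1/\delta)\rceil\}$.
- $2^{n_1}$ is the least power of two with $2^{n_1}\ge g/\varepsilon$.
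- $n_0=n_1+n_2$, so that $n_0=O(\log(\tau L/\varepsilon))$.

Before depth $n_0$, each embedding also records its node $(l,i)$. This costs $O(n_0)$ bits and lets a single pair $F,G$ apply node-dependent rules. On arguments that never occur, $F$ and $G$ are arbitrary.

*Stage 1, up to depth $m$.* Use Lemma 1.

*Stage 2, up to depth $n_1$.* Propagate the LLRs by $f_\pm$. Round all of them, including those at depth $m$, to multiples of $\varepsilon/n_1$. Let $\mathcal L_l$ be the expected loss averaged over the nodes of depth $l$. By (6) and stationarity, $\mathcal L_{l+1}\le\mathcal L_l+\varepsilon/n_1$. Hence $\mathcal L_l\le1-\mathsf I(W)+7\varepsilon$ throughout this stage.

From depth $\log g$ on, carry a second LLR $\lambda^\circ$, initialized to $0$. Update it by applying the same rounded rules to the $\lambda^\circ$ of the left half and the $\lambda$ of the right half. By induction, $\lambda^\circ$ is a function of the inputs of its block and of the outputs after the first $g$ positions.

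The average loss of $\lambda^\circ$ starts at $1$ and satisfies
$$\mathcal L^\circ_{l+1}\le\tfrac12(\mathcal L^\circ_l+\mathcal L_l)+\varepsilon/n_1.$$
Since $g2^{-n_1}\le\varepsilon$, we obtain
$$\mathcal L^\circ_{n_1}\le1-\mathsf I(W)+10\varepsilon.\tag{7}$$
Apart from rounding, magnitudes at most double at each depth. Both LLRs therefore lie in a finite grid $\mathcal Q$ with $\log|\mathcal Q|=O(n_0+\log\log(qs))$.

*Stage 3, up to depth $n_0$.* At node $(n_1,i)$, let $P_i$ be the channel from the node's bit to $\lambda^\circ$ under the stationary law. Conditional entropy is at most expected loss. By (7), the average of $\mathsf I(P_i)$ is thus at least $\mathsf I(W)-10\varepsilon$.

Let $P_i'$ be $P_i$ with its output replaced, with probability $\delta$, by a uniform element of $\mathcal Q$. Then $\mathsf I(P'_i)\ge\mathsf I(P_i)-\delta-h(\delta)$, and the LLRs of $P_i'$ have magnitude at most $\log(|\mathcal Q|/\delta)$.

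Replace $\lambda^\circ$ by its LLR under $P_i'$ and apply $f_\pm$ for $n_2$ levels, rounding to multiples of $2^{-n_2-1}$. The accumulated error is at most $1$, and $O(\log|\mathcal Q|+n_0)$ bits suffice. At depth $n_0$, keep only the hard decision.

Suppose first that the $2^{n_2}$ blocks were independent uses of $P'_i$. On a bit channel with exact LLR $\lambda$ and Bhattacharyya parameter $\beta$, the decision would be wrong with probability at most
$$\Pr[(-1)^V\lambda\le1]\le\sqrt2\,\mathbb E\,2^{-(-1)^V\lambda/2}=\sqrt2\,\beta.$$

Now consider the true channel. Given the past and the state at the start of a block, the block's pair $(V,\lambda^\circ)$ is within total variation $\delta$ of its stationary law, because the first $g$ outputs are ignored. It is therefore within $2\delta$ of one use of $P_i'$ with uniform input. Coupling block by block costs at most $2\delta2^{n_2}=2\varepsilon^3$ in total.

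By Lemma 2, a fraction $\mathsf I(W)-O(\varepsilon)$ of the nodes of depth $n_0$ thus satisfy the hypothesis of Lemma 3.

*Stage 4, all later depths.* Use the ternary rules, with $H(0)=0$ and $H(1)=1$. Take as information set the descendants supplied by Lemma 3. The rate is at least $\mathsf I(W)-O(\varepsilon)$, and the block error probability is at most $2^n2^{-2(n-n_0)}\to0$.

The embedding size is that of Lemma 1 plus $O(\log(\tau L/\varepsilon)+\log\log(qs))$. This is within the bound of the theorem. ∎

#### 1) Proof of Lemma 1

Given the states at all multiples of $L$, the blocks are independent. Hence
$$\mathsf H(X^{ML}|Y^{ML})\ge M\,\mathsf H(X^L|Y^L,S_0,S_L)\ge M\big(\mathsf H(X^L|Y^L)-2\log s\big).$$
Letting $M\to\infty$ gives $\mathsf H(X^L|Y^L)\le L(1-\mathsf I(W))+2\log s$.

Let $A(x,y)$ be the $s\times s$ matrix with entries $(1-\varepsilon)W(y,a'|x,a)+\varepsilon/(qs)$. Define the distribution
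$$Q(x^L,y^L)=2^{-L}s^{-1}\,\mathbf 1^{\mathsf T}A(x_1,y_1)\cdots A(x_L,y_L)\mathbf 1.$$
The true law is pointwise at most $s(1-\varepsilon)^{-L}Q$, so its divergence from $Q$ is at most $\log s+2\varepsilon L$.

Let $\lambda_i^Q$ be the LLR under $Q$ of the $i$th transformed bit, given $Y^L$ and the earlier transformed bits. Then
$$\sum_i\mathbb E\,\ell(\lambda^Q_i,V^m_{1,i})=\mathbb E[-\log Q(X^L|Y^L)]\le\mathsf H(X^L|Y^L)+\log s+2\varepsilon L\le L(1-\mathsf I(W)+5\varepsilon).$$
It remains to compute $\lambda_i^Q$ to within $\varepsilon$. We use the cheaper of two methods.

*Raw data.* Store the outputs of the block and its earlier transformed bits. By (1), these can be updated as in (2). This takes $O(L\log q)$ bits and determines $\lambda_i^Q$ exactly.

*Rounded trellis.* For $v\in\{0,1\}$, let $A_v$ be the sum of $\prod_tA(x_t,y_t)$ over the input words of the block whose transform begins with the earlier bits followed by $v$. The SCT recursions [4] are
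$$A_v=\sum_{v''}A'_{v\oplus v''}A''_{v''}\quad\text{(check node)},\qquad A_v=A'_{u\oplus v}A''_v\quad\text{(bit node)}.$$
At depth $m$ we have $\lambda_i^Q=\log(\mathbf 1^{\mathsf T}A_0\mathbf 1/\mathbf 1^{\mathsf T}A_1\mathbf 1)$. All entries lie in $[(\varepsilon/(qs))^L,2^L]$, which also gives the claimed bound on the LLRs.

Store the logarithms of the entries, rounded to multiples of $\eta=\varepsilon/(4L)$. The largest error $\eta_l$ at depth $l$ satisfies $\eta_0\le\eta$ and $\eta_{l+1}\le2\eta_l+\eta$. Thus $\eta_m\le\varepsilon/2$, and the LLR is accurate to within $\varepsilon$. Each of the $2s^2$ entries takes $O(\log(\varepsilon^{-1}\log(qs)))$ bits. ∎

#### 2) Proof of Lemma 2

We use the following facts about a binary-input channel with Bhattacharyya parameter $\beta$ [1], [15]. Its symmetric capacity is at most $\sqrt{1-\beta^2}$ and equals the average of the symmetric capacities of its two polar transforms. Moreover,
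$$\beta^+=\beta^2,\qquad\beta\sqrt{2-\beta^2}\le\beta^-\le2\beta-\beta^2.$$

Put $\psi(\beta)=\sqrt{\beta(1-\beta^2)}$. Then
$$\psi(\beta^+)^2=\psi(\beta)^2\,\beta(1+\beta^2),\qquad\psi(\beta^-)^2\le\psi(\beta)^2\,(2-\beta)(1-\beta^2).$$
The two factors sum to $2-2\beta^2(1-\beta)$, and they are unequal at $\beta=0$ and at $\beta=1$. The mean of their square roots is therefore less than $1$ on $[0,1]$. By compactness it is at most an absolute constant $\rho<1$.

Along a uniformly random path, $\mathbb E\psi(\beta_n)\le\rho^n$. Hence
$$\mathsf I(P)\le\mathbb E\sqrt{1-\beta_n^2}\le\Pr[\beta_n\le\varepsilon^3]+\rho^n\varepsilon^{-3/2}.$$
Choose $C_0$ so that the last term is at most $\varepsilon$. ∎

#### 3) Proof of Lemma 3

At a node, let $p_{\rm w}$ be the probability of a wrong bit, and let $p_{\rm n}$ be the probability of a wrong bit or $?$. Each is maximized over the initial state. A check node at most doubles both.

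A bit node is wrong only if one estimate is wrong and the other is not correct. It fails to be correct only if neither estimate is correct or one is wrong. Conditioning on the state between the two halves gives
$$p^+_{\rm w}\le2p_{\rm w}p_{\rm n},\qquad p^+_{\rm n}\le p_{\rm n}^2+2p_{\rm w}.$$
Thus $\zeta=\max\{p_{\rm n},p_{\rm w}^{2/3}\}$ satisfies $\zeta^-\le2\zeta$ and $\zeta^+\le3\zeta^{3/2}$. In particular, $\zeta^+\le\zeta/64$ when $\zeta\le2^{-16}$. Initially $\zeta\le4\varepsilon^2$.

Along a random path, let $\pi_0=4\varepsilon^2$. Multiply $\pi$ by $2$ at a check node and by $1/64$ at a bit node. Then $\sqrt{\pi_k}$ is a supermartingale, so $\pi_k$ ever exceeds $2^{-16}$ with probability at most $2^9\varepsilon$. If it never does, then $\zeta_k\le\pi_k$ for all $k$. Finally, $k^{-1}\log\pi_k\to-5/2$ in probability, so $\pi_k\le2^{-2k}$ with probability $1-o(1)$. ∎

### B. Proof of Theorem 2

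The proof uses three lemmas about the two-cycle channel.

**Lemma 4 (States and Mixing).** The channel $W_{L,r,w}$ is an FSC with at most $4^{w+1}r$ states and $\tau\le2^{14}L^5$.

**Lemma 5 (Loss at Many Nodes).** Let $w\ge32$ and $L\ge4w$ be powers of two, and let $r=\lceil\sqrt{3L}\rceil$. On $W_{L,r,w}$, every decoder using at most $L/32$ bits at depth $\log L$ has $\Delta_N\ge2^{-21}w/L$ for all $N\ge4L$.

**Lemma 6 (Loss of Precision).** Let $r\ge1$, $D=r(r+1)$ and $B>0$. Let $L$ be the least power of two with $L\ge32D\cdot4^{B/D}$. On $W_{L,r,1}$, every decoder using at most $B$ bits at depth $\log L$ has $\Delta_N\ge2^{-36-6B/D}/D$ for all $N\ge4L$.

Condition (4) holds in both lemmas. In Lemma 5, $L\ge128$ also gives $r\le2\sqrt L$.

Take $\varepsilon_0=2^{-44}$ and put $x=\max\{\varepsilon s^2,1/(\varepsilon s^2)\}$. There are three cases.

*Case 1: $\log x\le256$.* Let $r$ be the largest integer with $16r\le s$ and $r(r+1)\le2^{-43}/\varepsilon$. Then $r\ge1$ and $D=\Omega(\min\{s^2,1/\varepsilon\})=\Omega(\Lambda)$. Lemma 6 with $B=D$ gives $\Delta_N\ge2^{-42}/D\ge2\varepsilon$. Here $L\le256D\le1/\varepsilon$.

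*Case 2: $\log x>256$ and $\varepsilon s^2<1$.* Let $r=\lfloor s/16\rfloor$, so that $2^{-10}s^2\le D\le s^2$. Lemma 6 with $B=\frac1{12}D\log x=\Omega(\Lambda)$ gives
$$\Delta_N\ge2^{-36}x^{-1/2}s^{-2}\ge2\varepsilon.$$
Here $L\le64s^2x^{1/6}\le1/\varepsilon$.

*Case 3: $\log x>256$ and $\varepsilon s^2>1$.* Let $w$ be the largest power of two with $w\le\frac18\log x$. Let $L$ be the largest power of two with $L\le2^{-22}w/\varepsilon$. Then $w\ge32$ and $4w\le L\le\varepsilon^{-1}\log s$. Lemma 5 gives $\Delta_N\ge2\varepsilon$ for decoders using at most $L/32=\Omega(\Lambda)$ bits. The number of states is at most
$$4^{w+1}\cdot2\sqrt L\le2^{-8}x^{1/4}\sqrt{w/\varepsilon}=2^{-8}x^{-1/4}\sqrt w\;s\le s.$$

In each case there are at most $s$ states, and $\tau\le2^{14}(\varepsilon^{-1}\log s)^5\le(s/\varepsilon)^6$. The statement about the rate follows from (3). ∎

#### 1) Proof of Lemma 4

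A waiting phase is implemented by a cyclic counter. After each cycle it continues with probability $\theta^r$ or $\theta^{r+1}$, respectively. The five phases then need $r$, $2^w-1$, $2^w(r+1)$, $2^w(2^w-1)$ and $2^{w+1}-2$ states. The total is at most $4^{w+1}r$. The state evolves independently of the input.

We have $1-\theta^t\ge t/(2L)$ for $0\le t\le L$. From any state, the current frame therefore ends at the earliest possible time with probability at least $(2L)^{-2}$. That time is at most $2r+1+3w\le2L$.

Every integer greater than $D$ equals $r\gamma+(r+1)\gamma'$ for some $\gamma,\gamma'\ge1$. By (4) and (5), each integer in $[5L,7L]$ is thus the length of the next frame with probability at least $2^{-7}(2L)^{-2}$.

Hence, from every state, a frame ends at time $7L$ with probability at least $2^{-11}L^{-4}$. All frames begin in the same state, so $\tau\le7L\cdot2^{11}L^4$. ∎

#### 2) Common setup for Lemmas 5 and 6

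Write $V_{j,i}$ and $e_{j,i}$ for the bits and embeddings at depth $m=\log L$. Here $1\le j\le M=N/L$, and $M\ge4$. A dot stands for all values of $j$.

*Reduction to squared error.* Define
$$p_{j,i}=\Pr[V_{j,i}=1\mid Y^N,V_{\cdot,<i},V_{<j,i}],\qquad\hat p_{j,i}=\Pr[V_{j,i}=1\mid e_{\cdot,i},V_{<j,i}].$$

By (1), the bits $U_k$ with $(i-1)M<k\le iM$ are an invertible function of $V_{\cdot,i}$. By (2), the embedding of each of them is a function of $e_{\cdot,i}$ and of the earlier bits in this range. The sum of $\mathsf H(U_k|e^n_{1,k})$ over the range is therefore at least $\mathsf H(V_{\cdot,i}|e_{\cdot,i})$. Consequently,
$$N\Delta_N\ge\sum_i\big[\mathsf H(V_{\cdot,i}|e_{\cdot,i})-\mathsf H(V_{\cdot,i}|Y^N,V_{\cdot,<i})\big].$$

Expand each bracket by the chain rule in $j$. Since $e_{\cdot,i}$ is a function of $(Y^N,V_{\cdot,<i})$, the term $(j,i)$ is the expected binary divergence of $p_{j,i}$ from $\hat p_{j,i}$. By Pinsker's inequality it is at least $2\,\mathbb E(p_{j,i}-\hat p_{j,i})^2$. At least half of the blocks have $j\ge3$, so
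$$\Delta_N\ge\frac1L\min_{3\le j\le M}\sum_i\mathbb E(p_{j,i}-\hat p_{j,i})^2.\tag{8}$$

*A frame across three blocks.* Fix $j\ge3$. Shift time so that blocks $j-2$, $j-1$ and $j$ are $(-L,0]$, $(0,L]$ and $(L,2L]$. We call the last two the *middle* block and the *last* block.

For $0\le t\le L-w$, let $\mathcal G_t$ be the event that some frame has all of the following properties:

- It begins at a time $\sigma+1$ with $-L<\sigma<0$.
- It reads during $(t,t+w]$.
- Its second wait ends at a time $\sigma'\in(L,3L/2]$.
- The first wait of the next frame lasts at least $L$ steps.

These events are disjoint. On $\mathcal G_t$, the middle block has no marks and no noise. The last block contains the key and the writing phase of this frame, and no other marks.

There are at least $L/(2r)$ admissible values $\sigma\equiv t\pmod r$, and at least $L/(4(r+1))$ admissible values $\sigma'\equiv t+w\pmod{r+1}$. The mean frame length is at most $4L+3w\le5L$, so a frame begins at a given time with probability at least $1/(5L)$. By (5), the required pair $(\Gamma,\Gamma')$ has probability at least $\frac18\cdot\frac{D}{4L^2}$. The condition on the next frame has probability at least $1/2$. Multiplying these bounds gives
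$$\Pr[\mathcal G_t]\ge2^{-12}/L.\tag{9}$$

*What the outputs reveal.* On $\mathcal G_t$, the marks determine $\sigma$ and $\sigma'$. The probability (5) depends only on the frame length. By the Chinese remainder theorem, the posterior given $Y^N$ of the time just before the reading phase is therefore uniform on
$$\mathcal T=\{t':\ \sigma<t'<\sigma'-w,\ \ t'\equiv t\!\!\pmod D\}.\tag{10}$$
Frames are independent, so this remains true if the noise of the earlier frames is also revealed.

*What the embeddings reveal.* The bits $\tilde X_t=X_t\oplus Z_t$ are i.i.d. uniform and independent of the phases and the side bits. From now on we condition on $\tilde X$. This does not affect (9).

Let $\mathcal F$ consist of all phase boundaries and of all side bits outside the middle block. The side bits $T_1^L$ are uniform and independent of $\mathcal F$.

Fix $i$. On every $\mathcal G_t$, the embedding $e_{j-1,i}$ equals one and the same function $e=e(T_1^L)$. This function takes at most $2^B$ values, where $B$ is the bit budget of the lemma in question.

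Given a value of $\mathcal F$ in $\mathcal G_t$, all outputs outside the middle block are fixed. So are all inputs outside the last block. Hence
$$\text{given }\mathcal F,\quad\hat p_{j,i}\text{ is a function of }(e,V_{j,<i}).\tag{11}$$

#### 3) Proof of Lemma 5

Here $D\ge3L$, so $\mathcal T=\{t\}$. On $\mathcal G_t$, the outputs thus determine the inputs of the last block, and $p_{j,i}=V_{j,i}$. Given the phase boundaries, $V_{j,i}$ is a constant plus $\varphi_i(\kappa\omega)$, where $\varphi_i$ is an $\mathbb F_2$-linear functional.

*Choice of nodes.* Fix $1\le k\le w/16$ and let $i=1+(k-1)\,2L/w$. Divide the last block into sub-blocks of length $w/2$. By (1), the bit $V_{j,i}$ is the XOR of the $k$th transformed bits of all sub-blocks. The bits $V_{j,<i}$ are linear functions of their first $k-1$ transformed bits.

The writing phase meets at most three sub-blocks, so $\varphi_1,\dots,\varphi_{i-1}$ span a space of dimension at most $3(k-1)$. It also covers one sub-block completely. Considering noise supported on that sub-block shows that $\varphi_i$ lies outside this span.

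There is therefore a surjective linear map $\Phi:\mathbb F_{2^w}\to\mathbb F_2^{\nu}$, with $\nu\le3k-2\le w/4$, whose last coordinate is $\varphi_i$ and whose other coordinates form a basis of that span. The map $\Phi$ depends on the phase boundaries, but the index $i$ does not.

*Most windows are poorly described.* Let $\omega_t=T_{t+1}^{t+w}$. Windows whose indices are congruent modulo $w$ are independent. Hence
$$\sum_t\mathsf I(\omega_t;e)\le w\,\mathsf H(e)\le wL/32.$$
There are at least $3L/4$ indices $t$, and at most $L/4$ of them have $\mathsf I(\omega_t;e)>w/8$. Fix one of the remaining indices, of which there are at least $L/2$, and write $\omega=\omega_t$.

Call a pair $(\omega,e)$ *light* if $\Pr[\omega|e]\le2^{-w/2}$. For each $e$, fewer than $2^{w/2}$ values of $\omega$ are not light. Thus
$$\tfrac78w\le\mathsf H(\omega|e)\le1+w-\tfrac w2\Pr[\text{not light}],$$
and so $\Pr[\text{light}]\ge1/2$.

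*Hashing.* Fix a value in $\mathcal G_t$ of all of $\mathcal F$ except the key. The key $\kappa$ remains uniform and independent of $(\omega,e)$.

For each $e$, let $\mu$ be the restriction of $\Pr[\,\cdot\,|e]$ to the light values, and let $|\mu|$ be its mass. Let $\mu_\kappa$ be its image under $\omega\mapsto\Phi(\kappa\omega)$. For $\omega\ne\omega'$, the vector $\Phi(\kappa(\omega-\omega'))$ is uniform. Therefore
$$\mathbb E_\kappa\sum_z\big(\mu_\kappa(z)-2^{-\nu}|\mu|\big)^2\le\sum_\omega\mu(\omega)^2\le2^{-w/2}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_\kappa\sum_z\big|\mu_\kappa(z)-2^{-\nu}|\mu|\big|\le2^{\nu/2-w/4}\le2^{-w/8}\le\tfrac1{16}.\tag{12}$$

For fixed $(\kappa,e)$, the quantity $(V_{j,i}-\hat p_{j,i})^2$ is a $[0,1]$-valued function of $z=\Phi(\kappa\omega)$. By (11), $\hat p_{j,i}$ depends only on $z_1,\dots,z_{\nu-1}$. We define it arbitrarily in $[0,1]$ at arguments that do not occur. The bit $V_{j,i}$ is $z_\nu$ plus a constant. The average of the function over uniform $z$ is therefore at least $1/4$.

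Keeping only light pairs and using (12), we get
$$\mathbb E\big[(p_{j,i}-\hat p_{j,i})^2\,\big|\,\mathcal G_t\big]\ge\tfrac14\Pr[\text{light}]-\tfrac1{16}\ge\tfrac1{16}.$$
Sum over the retained indices $t$ and over the $w/16$ choices of $k$. By (8) and (9),
$$\Delta_N\ge\frac1L\cdot\frac w{16}\cdot\frac L2\cdot\frac{2^{-12}}L\cdot\frac1{16}=2^{-21}\,\frac wL.\qquad∎$$

#### 4) Proof of Lemma 6

Put $K=L/D$, so that $32\cdot4^{B/D}\le K<64\cdot4^{B/D}$. We use only the node $i=1$, whose bit is the parity of the inputs in the block. For each residue $a$ modulo $D$, define
$$R_a=\sum_{\substack{0\le t'<L\\ t'\equiv a\ (\mathrm{mod}\ D)}}T_{t'+1},\qquad v_a=\mathbb E\operatorname{Var}(R_a\mid e).$$

*The exact posterior depends on a count.* Consider the event $\mathcal G_t\cap\{\kappa=1\}$, which has half the probability of $\mathcal G_t$. On it, $V_{j,1}$ is an observed bit plus the side bit that was read. The bits $V_{<j,1}$ are determined by the outputs and the noise of earlier frames. By (10), either $p_{j,1}$ or $1-p_{j,1}$ therefore equals
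$$\frac1{|\mathcal T|}\sum_{t'\in\mathcal T}T_{t'+1}.$$

The set $\mathcal T$ contains every $t'\in[0,L)$ congruent to $t$ modulo $D$, and $|\mathcal T|\le\frac52K+1\le3K$. Given $\mathcal F$, we thus have $p_{j,1}=\text{const}\pm R_a/|\mathcal T|$, where $a=t\bmod D$. By (11), $\hat p_{j,1}$ is then a function of $e$ alone. It follows that
$$\mathbb E\big[(p_{j,1}-\hat p_{j,1})^2\,\big|\,\mathcal G_t,\ \kappa=1\big]\ge\frac{v_a}{9K^2}.\tag{13}$$

*The counts cannot all be stored.* The $R_a$ are independent binomial variables, each with at least $\lfloor K\rfloor$ fair trials. Each value has probability at most $\lfloor K\rfloor^{-1/2}$, so $\mathsf H(R_a)\ge\frac12\log\lfloor K\rfloor$. Independence also gives $\sum_a\mathsf I(R_a;e)\le B$.

An integer-valued variable of variance $v$ has entropy at most $\frac12\log(18(v+\frac1{12}))$. This follows by adding independent uniform noise on $[0,1]$ and applying the Gaussian maximum-entropy bound [16].

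Let $\bar v$ be the average of the $v_a$. Jensen's inequality gives
$$\tfrac12\log\big(18(\bar v+\tfrac1{12})\big)\ge\frac1D\sum_a\mathsf H(R_a|e)\ge\tfrac12\log\lfloor K\rfloor-\frac BD\ge\tfrac12\log31.$$
Hence $\bar v\ge1$.

Each residue is attained by at least $K/2$ indices $t$. By (9) and (13),
$$\mathbb E(p_{j,1}-\hat p_{j,1})^2\ge\frac{2^{-13}}L\cdot\frac K2\cdot\frac{D\bar v}{9K^2}\ge\frac{2^{-18}}{K^2}.$$
Now (8) gives $\Delta_N\ge2^{-18}/(K^3D)\ge2^{-36-6B/D}/D$. ∎

## VI. Conclusions and Future Work

An embedding can be far shorter than a trellis message when the permitted gap is well above $1/s^2$. In that range, storing a raw window of $\varepsilon^{-1}\log s$ symbols is optimal in the worst case, up to a constant factor. Well below $1/s^2$, the rounded trellis is optimal in the same sense.

Several questions remain open. Near $\varepsilon=s^{-2}$, our bounds differ by a factor of up to order $\log s$. We do not know whether the term $\log\tau$ in Theorem 1 can be removed.

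The lower bound concerns a specially designed channel, and its constants are far too small to say anything about the experiments in [5]. It would be useful to determine the embedding size for intersymbol interference channels.

Finally, our model has uniformly random frozen bits, a single decoding path, and a map $E$ that sees one output at a time. Theorem 2 does not cover list decoding, or embeddings computed from the whole received word.
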